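\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}

\title[One inertial term replaces demiclosedness]{One inertial term replaces demiclosedness in split feasibility and fixed point problems for continuous demicontractive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that, for any continuous operator, the inertial Mann iteration can approximate every point that a method with unlimited memory can reach. From this we obtain a self-adaptive choice of its parameters for which it converges strongly to a solution of the split feasibility and fixed point problem, for every continuous demicontractive or hemicontractive mapping. No demiclosedness, compactness or viscosity term is needed, and only seven vectors are stored. The inertial parameters can be taken in $[-\Theta,0]$ for every $\Theta>1$, but for no $\Theta<1$. Examples show that the usual inertial and viscosity algorithms fail in this class.
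\end{abstract}
\maketitle

\section{Introduction}

Consider two real Hilbert spaces $H_1$, $H_2$, nonempty closed convex sets $C\subset H_1$, $Q\subset H_2$, a bounded linear operator $A:H_1\to H_2$ and a mapping $T:H_1\to H_1$. The split feasibility and fixed point problem consists in finding a point of
\begin{equation}\label{problem}
\Omega:=\{x\in C:\ Ax\in Q,\ Tx=x\}.
\end{equation}
We always assume that $\Omega\neq\emptyset$.

For $T=I$, the basic method is the $(CQ)$ algorithm of Byrne \cite{Byrne}, whose step size was made independent of $\|A\|$ by L\'opez et al. \cite{Lopez}. Qin and Wang \cite{Qin} treated nonexpansive mappings $T$ by a viscosity algorithm. Wang et al. \cite{Wang} added an inertial term and allowed quasi-nonexpansive mappings.

Berinde \cite{Berinde} then passed to demicontractive mappings. His algorithm has the form
\begin{equation}\label{visc}
u_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_ng(x_n)+\beta_nu_n+\gamma_ny_n,
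\end{equation}
where $g$ is a contraction and $y_n$ is obtained from $u_n$ by a $(CQ)$ step combined with an averaged step for $T$. The inertial term is required to be $o(\alpha_n)$ and enters the proof only as an error. Berinde suggests that it usually slows the iteration down, and he asks for weaker conditions on the parameters.

Beyond the nonexpansive case, such theorems assume that $I-T$ is demiclosed at zero. This hypothesis goes back to Hicks and Kubicek \cite{Hicks} and M\u aru\c ster \cite{Maruster}. It also underlies the weak convergence theory of inertial iterations \cite{Mainge,Combettes}. There are two difficulties with it:
\begin{enumerate}
\item it involves the weak topology and does not follow from continuity, or even from Lipschitz continuity, of $T$;
\item the known way of avoiding it needs an unbounded number of stored vectors.
\end{enumerate}
Indeed, Bauschke, Chen and Wang \cite{BCW} proved that a version of the shrinking projection method \cite{TTK} converges strongly for every fixed-point closed, in particular every continuous, quasi-nonexpansive mapping. At step $n$ their method projects onto the intersection of $n$ half-spaces. Ye and He \cite{YeHe} accumulate half-spaces in the same way for nonmonotone variational inequalities. This leads to the following question.
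\medskip

{\bf Question.} Can a recursion that remembers only its last two iterates solve \eqref{problem} for every continuous demicontractive mapping? If so, is the inertial term essential?
\medskip

We show that both answers are affirmative. Put
\begin{equation}\label{G}
G(x):=(Tx-x)+(P_Cx-x)-A^*(I-P_Q)Ax,
\end{equation}
where $P_C$, $P_Q$ are the metric projections, and consider the inertial Mann iteration
\begin{equation}\label{iter}
x_1=x_0,\qquad u_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=u_n+\lambda_nG(u_n).
\end{equation}
Fix $\Theta>1$ and allow $\theta_n\in[-\Theta,0]$, $\lambda_n\in[0,1]$.

Theorem \ref{th1} says that, for any continuous $G$ on a normed space, \eqref{iter} can approximate every point produced by a method that combines \emph{all} previous values of $G$. The approximation takes additional steps; the memory needed to reproduce a method step for step is a different matter, studied by Vernimmen et al. \cite{Vernimmen}.

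Our main result (Theorem \ref{th2}) gives a rule for $\theta_n$ and $\lambda_n$ under which the whole sequence \eqref{iter} converges strongly to a point of $\Omega$, for every continuous demicontractive or hemicontractive $T$. To our knowledge, this is the first method with a fixed number of stored vectors that converges for all continuous quasi-nonexpansive mappings. The rule relies on a search through trial runs, and we do not claim that it is efficient.

Examples \ref{ex1} and \ref{ex2} show that the customary conditions on the parameters must be abandoned. If the $\theta_n$ are confined to an interval of length less than $1$ containing $0$, then no choice of parameters in \eqref{iter} gives even weak convergence to a solution in general. Algorithm \eqref{visc} also fails without demiclosedness.

\section{Preliminaries}

We write $B(c,r)$ for the open ball with centre $c$ and radius $r$, and $Fix\,(T)$ for the set of fixed points of $T$.

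\begin{defn}
Let $Fix\,(T)\neq\emptyset$ and suppose that
\begin{equation}\label{demi}
\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2,\quad x\in H_1,\ p\in Fix\,(T).
\end{equation}
Then $T$ is called quasi-nonexpansive if $k=0$, demicontractive if $k<1$, and hemicontractive if $k=1$. The mapping $I-T$ is demiclosed at zero if $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $Tz=z$.
\end{defn}

The hemicontractive class contains the other two. For $k=1$, condition \eqref{demi} says that $\langle Tx-x,p-x\rangle\ge0$. In Lemmas \ref{lem1} and \ref{lem2}, $T$ is continuous and hemicontractive, $G$ is given by \eqref{G}, and
$$
K(x):=\{p\in H_1:\ \langle G(x),p-x\rangle\ge0\}.
$$

\begin{lem}\label{lem1}
The operator $G$ is continuous and
$$
\Omega=G^{-1}(0)=\bigcap_{x\in H_1}K(x).
$$
In particular, $\Omega$ is closed and convex.
\end{lem}
\begin{proof}
Continuity and the inclusion $\Omega\subset G^{-1}(0)$ are clear. For $p\in\Omega$, hemicontractivity and the variational characterization of projections give
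$$
\langle G(x),p-x\rangle\ge\|P_Cx-x\|^2+\|P_QAx-Ax\|^2 .
$$
Thus $\Omega\subset K(x)$ for all $x$. If $G(x)=0$, the same inequality gives $x\in C$ and $Ax\in Q$, and then $Tx=x$ by \eqref{G}.

Finally, let $q\in K(x)$ for all $x$. Following Minty \cite{Minty}, take $x=q+tG(q)$ with $t>0$. We get $\langle G(q+tG(q)),G(q)\rangle\le0$, and letting $t\to0$ yields $G(q)=0$.
\end{proof}

\begin{defn}
Let $X$ be a real normed space, $G:X\to X$ a mapping, $B\subset X$ an open convex set and $c\in B$. We denote by $V_B(c)$ the smallest closed linear subspace $V$ such that
\begin{equation}\label{inv}
G(x)\in V\quad\textnormal{for all }x\in(c+V)\cap B,
\end{equation}
and we put $V(c):=V_X(c)$.
\end{defn}

The smallest subspace exists because \eqref{inv} is preserved by intersections. Every sequence satisfying
\begin{equation}\label{span}
z_0=c,\qquad z_{n+1}\in c+\operatorname{span}\{G(z_0),\dots,G(z_n)\}
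\end{equation}
stays in $c+V(c)$, however its coefficients are chosen. Likewise, the points $x_n$, $u_n$ in \eqref{iter} stay in $x_0+V(x_0)$.

\begin{lem}\label{lem2}
Let $B\subset H_1$ be open and convex, let $c\in B$, and let $V$ be a closed subspace satisfying \eqref{inv}. Let $K$ be a closed convex set with $\Omega\subset K\subset K(x)$ for all $x\in(c+V)\cap B$. If $B$ contains the closed ball with centre $c$ and radius $\dist(c,K)$, then
$$
P_Kc=P_\Omega c\in c+V .
$$
\end{lem}
\begin{proof}
Let $p=P_Kc$ and let $q$ be the projection of $p$ onto $c+V$. Then $\|q-c\|\le\|p-c\|$, so $q\in B$. For $x\in(c+V)\cap B$ we have $G(x)\perp p-q$, whence
$$
\langle G(x),q-x\rangle=\langle G(x),p-x\rangle\ge0 .
$$
This applies to $x=q+tG(q)$ for small $t>0$, and gives $G(q)=0$ as in Lemma \ref{lem1}. So $q\in\Omega\subset K$, and $q=p$ by the uniqueness of the nearest point. Since $p\in\Omega\subset K$, we also have $p=P_\Omega c$.
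\end{proof}

The next fact is standard; compare \cite[Lemma 1.2]{BCW}.

\begin{lem}\label{lem3}
If $K_1\supset K_2\supset\cdots$ are closed convex subsets of $H_1$ with nonempty intersection $K$, then $P_{K_m}c\to P_Kc$ for every $c\in H_1$.
\end{lem}
\begin{proof}
The numbers $d_m=\dist(c,K_m)$ are nondecreasing and at most $\dist(c,K)$, and $\|P_{K_l}c-P_{K_m}c\|^2\le d_l^2-d_m^2$ for $l\ge m$. Hence $P_{K_m}c$ converges to a point of $K$ whose distance from $c$ is at most $\dist(c,K)$.
\end{proof}

\section{Main results}

Fix $\Theta>1$. We need some language for finite pieces of the iteration \eqref{iter}.

A \emph{state} is an ordered pair $\sigma=(a,b)$ of points, standing for $(x_{n-1},x_n)$. A \emph{letter} is a pair $(\theta,\lambda)\in[-\Theta,0]\times[0,1]$. It sends $(a,b)$ to $(b,u+\lambda G(u))$, where $u=b+\theta(b-a)$. A \emph{word} $w$ is a nonempty finite sequence of letters, and $\sigma w$ is the state obtained by applying them in turn to $\sigma$. A word is \emph{rational} if all its entries are rational.

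We say that $w$ \emph{runs from $\sigma$ in $B$}, or that it leads from $\sigma$ to $\sigma w$ \emph{within $B$}, if both points of $\sigma$ and all the generated points $u$ and $u+\lambda G(u)$ lie in $B$. When $G$ is continuous, all these points depend continuously on $\sigma$ and on the letters.

Enumerate the rational words as $\omega_1,\omega_2,\dots$. Given $x_0\in H_1$, let $z_i$ be the second point of $(x_0,x_0)\omega_i$, and put
$$
K_m:=K(z_1)\cap\dots\cap K(z_m)\supset\Omega .
$$

Fix $r>0$ and let $r_j:=2^{-j}r$. The algorithm keeps a list of \emph{checkpoints} $c_0,\dots,c_h$ and \emph{return words} $w'_1,\dots,w'_h$. For a given list, put
$$
B_0:=H_1,\qquad B_j:=B(c_j,8r_j)\quad(1\le j\le h).
$$
A state $\sigma$ is \emph{$j$-safe} if both its points lie in $B(c_j,r_j)$ and, in case $j\ge1$, the word $w_j'$ runs from $\sigma$ in $B_{j-1}$ and $\sigma w_j'$ is $(j-1)$-safe. By induction on $j$, the $j$-safe states form an open set.

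Below, $\sigma$ is the current state of \eqref{iter}. To \emph{perform} a word means to use its letters as the next parameters $(\theta_n,\lambda_n)$. Steps 2 and 3 for a given $m$ form \emph{round} $m$.
\medskip

{\bf Algorithm 1.}

{\bf Step 1.} Take $x_0\in H_1$. Let $\sigma:=(x_0,x_0)$, $c_0:=x_0$, $h:=0$, $m:=1$.

{\bf Step 2.} If
\begin{equation}\label{test}
\|c_{j+1}-P_{K_m}c_j\|>3r_j
\end{equation}
for some $j<h$, take the least such $j$. Perform $w'_h,\dots,w'_{j+1}$ in this order, delete the entries of index greater than $j$, and let $h:=j$.

{\bf Step 3.} Look for $w,w'\in\{\omega_1,\dots,\omega_m\}$ such that, with $c$ denoting the first point of $\sigma w$,
\smallskip

$(a_1)$ $ww'$ runs from $\sigma$ in $B_h$, and $\sigma ww'$ is $h$-safe;

$(a_2)$ both points of $\sigma w$ lie in $B(c,r_{h+1})$;

$(a_3)$ $\|c-P_{K_m}c_h\|<2r_h$.
\smallskip

\noindent If such pairs exist, take the lexicographically first one. Perform $w$, and let $c_{h+1}:=c$, $w'_{h+1}:=w'$, $h:=h+1$.

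{\bf Step 4.} Let $m:=m+1$ and go to Step 2.
\medskip

The current state is $h$-safe after each of these steps. To prove that Step 3 succeeds often enough, we must find out which states can be reached. In Lemmas \ref{lem4} and \ref{lem5}, $G$ is any continuous self mapping of a real normed space and $B$ is an open convex set.

\begin{lem}\label{lem4}
Let $a,b\in B$. Within $B$, one can pass from $(a,b)$ to each of the following states:

$(i)$ $(b,a)$;

$(ii)$ $(a,b+\lambda G(b))$, if $\lambda\in[0,1]$ and $b+\lambda G(b)\in B$;

$(iii)$ $(a',b')$, if $a',b'\in B\cap(a+\mathbb R(b-a))$.
\end{lem}
\begin{proof}
The letter $(-1,0)$ gives $(i)$. Followed by $(-1,\lambda)$, it gives $(ii)$.

In $(iii)$ we may assume $a\ne b$. For $0\le s\le\Theta$, the letters $(-1,0)$, $(-s,0)$ send $(a,b)$ to $(a,a+s(b-a))$. Since $\Theta>1$, repeating this moves the second point to any prescribed point of $B$ on the closed ray from $a$ through $b$. Its intermediate positions can be taken between $b$ and the prescribed point, so they lie in $B$. By $(i)$, the first point can be moved in the same way.

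Identify the line with $\mathbb R$; it meets $B$ in an open interval. Move the larger point of the state to the right and the smaller one to the left, until $a'$ and $b'$ lie strictly between them. Then move the smaller point to $\min\{a',b'\}$ and the larger one to $\max\{a',b'\}$. Finally, use $(i)$ if necessary.
\end{proof}

Fix $c\in B$. We say that a state \emph{carries} the vector $y$ if it has the form $(c,b)$ with $b\in B$ and $y\in\mathbb R(b-c)$. Such a state carries every multiple of $y$. If $c+y\in B$, it can be led within $B$ to $(c,c+y)$, by Lemma \ref{lem4}$(iii)$.

The next lemma is the key to the paper. Its idea is to shrink the carried vector until $G$ hardly notices it, carry out a computation on top of it, undo the computation, and magnify what remains.

\begin{lem}\label{lem5}
Let $z\in V_B(c)$. For every vector $y$ and every $\varepsilon>0$, each state carrying $y$ can be led within $B$ to a state carrying some $y'$ with
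$$
\|y'-y-z\|<\varepsilon .
$$
\end{lem}
\begin{proof}
Let $Z$ be the set of all vectors $z$ with the stated property. It is closed and contains $0$. By concatenating words, we see that it is closed under addition. Let $z\in Z$ and $t\ne0$. A state carrying $y$ carries $y/t$, so it can be led to a state carrying some $y'$ arbitrarily close to $y/t+z$. That state also carries $ty'$. Thus $tz\in Z$, and $Z$ is a closed linear subspace.

By the minimality of $V_B(c)$, it remains to show that $Z$ satisfies \eqref{inv}. Let $z\in Z$ with $c+z\in B$, let a state carrying $y$ be given, and let $\varepsilon>0$. By continuity, there is $\delta\in(0,1)$ such that $\|y_1-z\|\le\delta(\|y\|+\varepsilon)$ implies
\begin{equation}\label{small}
\begin{gathered}
c+y_1\in B,\qquad c+y_1+\delta G(c+y_1)\in B,\\
\|G(c+y_1)-G(c+z)\|<\varepsilon .
\end{gathered}
\end{equation}
The given state carries $\delta y$. Since $z\in Z$, it can be led to a state carrying some $y_1$ with
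$$
\|y_1-\delta y-z\|<\delta\varepsilon ,
$$
and this $y_1$ satisfies \eqref{small}. By Lemma \ref{lem4} we pass to $(c,c+y_1)$ and then to $(c,c+y_2)$, where
$$
y_2=y_1+\delta G(c+y_1).
$$
Since $-z\in Z$, we can continue to a state carrying some $y_3$ with
$$
\|y_3-y_2+z\|<\delta\varepsilon .
$$
All these moves take place within $B$. The last state carries $y_3/\delta$, and
$$
\frac{y_3}{\delta}-y-G(c+z)=\frac{y_3-y_2+z}{\delta}+\frac{y_1-\delta y-z}{\delta}+G(c+y_1)-G(c+z)
$$
has norm less than $3\varepsilon$. Hence $G(c+z)\in Z$.
\end{proof}

\begin{theorem}\label{th1}
Let $X$ be a real normed space, $G:X\to X$ a continuous mapping, $B\subset X$ an open convex set and $\Theta>1$. Let $\sigma=(c,b)$ with $c,b\in B$, let $q\in B\cap(c+V_B(c))$ and $\varepsilon>0$. Then there are rational words $w,w'$ such that

$(i)$ $ww'$ runs from $\sigma$ in $B$;

$(ii)$ both points of $\sigma w$ lie in $B(q,\varepsilon)$;

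$(iii)$ $\sigma ww'\in B(c,\varepsilon)\times B(b,\varepsilon)$.

\noindent In particular, the points that \eqref{iter} can reach from $x_0=c$ by rational words are dense in $c+V(c)$. They therefore approximate every term and every weak cluster point of every sequence \eqref{span}.
\end{theorem}
\begin{proof}
We may assume that $B(q,\varepsilon)$ and $B(b,\varepsilon)$ are contained in $B$. Put $y=b-c$ and $z=q-c$, and choose $\delta>0$ with $\delta(\|y\|+\varepsilon)<\varepsilon$.

The state $\sigma$ carries $\delta y$. By Lemma \ref{lem5}, we lead it to a state carrying some $y_1$ with $\|y_1-\delta y-z\|<\delta\varepsilon/2$. Then $c+y_1\in B(q,\varepsilon)$. Take $s<1$ so close to $1$ that also $c+sy_1\in B(q,\varepsilon)$, and pass to $(c+y_1,c+sy_1)$ by Lemma \ref{lem4}$(iii)$. These moves form the word $w$.

Since $s\ne1$, Lemma \ref{lem4}$(iii)$ takes us from there to $(c,c+y_1)$. By Lemma \ref{lem5}, we continue to a state carrying some $y_2$ with $\|y_2-y_1+z\|<\delta\varepsilon/2$. Then $\|y_2/\delta-y\|<\varepsilon$, so $c+y_2/\delta\in B(b,\varepsilon)$, and we pass to $(c,c+y_2/\delta)$. These moves form the word $w'$.

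Properties $(i)$--$(iii)$ hold and persist under small changes of the letters, so the letters can be made rational. The last assertion is the case $B=X$, $b=c$, since $c+V(c)$ is weakly closed.
\end{proof}

We return to problem \eqref{problem}.

\begin{lem}\label{lem6}
Let $T$ be continuous and hemicontractive. Then $P_{K_m}c\to P_\Omega c$ for every $c\in x_0+V(x_0)$, and in particular for every checkpoint of Algorithm 1.
\end{lem}
\begin{proof}
Let $K=\bigcap_mK_m\supset\Omega$. By Theorem \ref{th1}, the points $z_i$ are dense in $x_0+V(x_0)=c+V(x_0)$. As $G$ is continuous, $K\subset K(x)$ for every $x$ in this set. Lemma \ref{lem2}, with $B=H_1$ and $V=V(x_0)$, gives $P_Kc=P_\Omega c$. Now apply Lemma \ref{lem3}.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{th2}
Let $T:H_1\to H_1$ be continuous and demicontractive or, more generally, continuous and hemicontractive. Suppose that $\Omega\ne\emptyset$, and let $\Theta>1$, $r>0$ and $x_0\in H_1$. Then:

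$(i)$ Algorithm 1 generates an infinite sequence \eqref{iter}, with $\theta_n\in[-\Theta,0]$ and $\lambda_n\in[0,1]$;

$(ii)$ $\{x_n\}$ and $\{u_n\}$ converge strongly to a point $x^*\in\Omega$, and $\|x^*-P_\Omega x_0\|\le11r$;

$(iii)$ the algorithm can be carried out with seven stored vectors, to which it applies only linear combinations, inner products and $G$. It needs no knowledge of $k$, of $\|A\|$ or of a modulus of continuity of $T$.
\end{theorem}
\begin{proof}
Call an entry of the list \emph{permanent} if it is never deleted. We show by induction that there is a permanent entry of every index, and that the permanent checkpoints satisfy
\begin{equation}\label{perm}
\|c_j-P_\Omega c_{j-1}\|\le3r_{j-1}=6r_j,\qquad j\ge1 .
\end{equation}
The entry of index $0$ is permanent. Assume the claim up to index $j$. By Lemma \ref{lem6}, there is a round $m_0$, later than the creation of the permanent $c_j$, such that
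\begin{equation}\label{close}
\|P_{K_m}c_j-P_\Omega c_j\|<r_j/2,\qquad m\ge m_0 .
\end{equation}
From round $m_0$ on, \eqref{test} holds for no index less than $j$, since otherwise $c_j$ would be deleted. If an entry of index $j+1$ is created in a round $m\ge m_0$, then $(a_3)$ and \eqref{close} give
$$
\|c_{j+1}-P_{K_l}c_j\|<2r_j+r_j/2+r_j/2=3r_j,\qquad l\ge m_0 ,
$$
so that entry is permanent.

Suppose that there is no permanent entry of index $j+1$. Then none is created from round $m_0$ on, and any earlier one is eventually deleted. So, from some round on, $h=j$, no word is performed, and the current state is a fixed $j$-safe state $\sigma=(a,b)$.

Put $q=P_\Omega a$. If $j\ge1$, then \eqref{perm} yields
$$
\|q-a\|\le\dist(c_j,\Omega)+\|a-c_j\|<7r_j .
$$
Hence $B_j$ contains the closed ball with centre $a$ and radius $\|q-a\|$; this is trivially true for $j=0$. By Lemma \ref{lem2} with $K=\Omega$,
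$$
q\in B_j\cap(a+V_{B_j}(a)).
$$
Apply Theorem \ref{th1} with $B=B_j$ and with $\varepsilon<r_j/4$ so small that all states in $B(a,\varepsilon)\times B(b,\varepsilon)$ are $j$-safe. The resulting rational words $w,w'$ satisfy $(a_1)$. They satisfy $(a_2)$ because $2\varepsilon<r_{j+1}$. For $m\ge m_0$ they also satisfy $(a_3)$, because the first point $c$ of $\sigma w$ obeys
\begin{align*}
\|c-P_{K_m}c_j\|&\le\|c-q\|+\|P_\Omega a-P_\Omega c_j\|+\|P_\Omega c_j-P_{K_m}c_j\|\\
&<r_j/4+r_j+r_j/2<2r_j .
\end{align*}
So Step 3 succeeds for large $m$, a contradiction.

Thus a permanent entry of index $j+1$ exists. For this entry \eqref{test} is false in all later rounds, and letting $m\to\infty$ gives \eqref{perm} with $j+1$ in place of $j$. This completes the induction. In particular, infinitely many words are performed, which proves $(i)$.

To prove $(ii)$, fix $j\ge1$ and let $c_j$ be the permanent checkpoint. Every word performed after its creation runs in a ball $B_i$ of the list current at that time, with $i\ge j$. By $(a_1)$, every list satisfies $c_{l+1}\in B_l$ for $l<h$. Therefore
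$$
B_i\subset B\big(c_j,8(r_j+\dots+r_i)\big)\subset B(c_j,16r_j).
$$
So $x_n,u_n\in B(c_j,16r_j)$ for all large $n$. Since $j$ is arbitrary, both sequences converge strongly to the same point $x^*$. By \eqref{perm}, $\dist(x^*,\Omega)\le22r_j$ for every $j\geq 1$, so $x^*\in\Omega$. Taking $j=1$, we get
$$
\|x^*-P_\Omega x_0\|\le16r_1+6r_1=11r .
$$

It remains to prove $(iii)$. Each point $z_i$, each checkpoint and each point of a trial run arises by applying a known word to $(x_0,x_0)$. We keep only that word, which is a list of rational numbers, and recompute the point, or the value of $G$ at it, whenever it is needed.

The set $K_m$ is invariant under translations orthogonal to $G(z_1),\dots,G(z_m)$, so
$$
P_{K_m}c=c+\sum_{i=1}^m\mu_iG(z_i).
$$
The coefficients $\mu_i$ solve a quadratic program whose data are $\langle G(z_i),G(z_l)\rangle$ and $\langle G(z_i),c-z_i\rangle$. Hence every test in Algorithm 1 is decided by finitely many inner products of vectors that can be recomputed.

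It is therefore enough to store $x_0$, the two points of the current state, the two points of a trial state, one value of $G$, and one factor of an inner product while the other factor is recomputed.
\end{proof}

\begin{remark}
In $(iii)$, $G$ is treated as a black box and only vectors are counted. The arithmetic is exact, and there is no bound on the number of stored scalars or of trial evaluations of $G$.
\end{remark}

\begin{remark}
The proof of Lemma \ref{lem5} adapts two ideas from the theory of computation: undoing a computation in order to free its workspace \cite{Bennett}, and computing in memory that is already occupied \cite{Buhrman}. Here scaling and continuity make this possible for a nonlinear operator. The treatment of the checkpoints follows the pattern of a finite injury argument \cite{Soare}.
\end{remark}

\section{Examples}

In this section $C=H_1$ and $Q=H_2$, so that $G=T-I$ and $\Omega=Fix\,(T)$. On $L^2$ of an interval, $M$ denotes the operator $(M\xi)(s)=s\,\xi(s)$, which has no eigenvectors.

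It is known that the Mann iteration may fail to converge strongly for nonexpansive mappings \cite{Genel} and may diverge for Lipschitz pseudocontractions \cite{Chidume}. Our first example excludes even weak convergence to a solution, for all parameters in the indicated ranges, including those chosen with full knowledge of $T$.

\begin{ex}\label{ex1}
Let $H_1=\mathbb R\times L^2[1,2]$. Put $F(0)=0$ and, for $\xi\ne0$,
$$
D(\xi)=\frac{M\xi}{\|M\xi\|}-\frac{\xi}{\|\xi\|},\qquad F(\xi)=\min\{1,\|\xi\|\}\,D(\xi).
$$
Define
$$
T(t,\xi)=\big(t-\max\{0,1-\|\xi\|\}\,P_{[-1,1]}t,\ \ \xi+F(\xi)\big).
$$
Then:

1) $T$ is Lipschitz and quasi-nonexpansive, and $Fix\,(T)=\{0\}$.

2) Let $a,b\ge0$ satisfy $\eta:=1-a-b>0$, and let $x_0=(1,\xi_0)$ with $\|\xi_0\|\ge9\eta^{-4}$. For all $\theta_n\in[-a,b]$ and $\lambda_n\in[0,1]$, every term of \eqref{iter} has first coordinate $1$.
\end{ex}
\begin{proof}
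1) We have $0<\|D(\xi)\|\le2$ and, since $D(\xi)$ is a difference of unit vectors,
\begin{equation}\label{D}
2\langle D(\xi),\xi\rangle=-\|\xi\|\,\|D(\xi)\|^2,\qquad
2\langle D(\xi),M\xi\rangle=\|M\xi\|\,\|D(\xi)\|^2 .
\end{equation}
The first identity gives $\|\xi+F(\xi)\|\le\|\xi\|$. The modulus of the first coordinate does not increase either, so $\|Tx\|\le\|x\|$. At a fixed point $F(\xi)=0$, hence $\xi=0$ and then $t=0$.

From $\|\xi\|\le\|M\xi\|\le2\|\xi\|$ we get $\|D(\xi)-D(\xi')\|\le6\|\xi-\xi'\|/\|\xi\|$. So $F$ is $8$-Lipschitz, and $T$ is Lipschitz.

2) Let $\xi_n$ and $\zeta_n$ be the second coordinates of $x_n$ and $u_n$. Put $v_n=\xi_n-\xi_{n-1}$ and $f_n=\lambda_nF(\zeta_n)$. Then $v_1=0$ and $v_{n+1}=\theta_nv_n+f_n$. Since $|\theta_n|\le1-\eta$, we have $\|v_n\|\le\sum_{i<n}(1-\eta)^{n-1-i}\|f_i\|$, and so
\begin{equation}\label{conv}
\|v_n\|\le\frac2\eta,\qquad\sum_{n=1}^N\|v_n\|\,\|f_n\|\le\frac1\eta\sum_{n=1}^N\|f_n\|^2 .
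\end{equation}
Let $\tau_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots$, so that $\tau_n=1+\theta_n\tau_{n+1}$. For $\theta\in[-a,b]$, the map $\tau\mapsto1+\theta\tau$ sends the interval $[\eta,1/(1-b)]$ into itself. This interval contains $1$, so $\eta\le\tau_n\le1/\eta$.

The points $y_n=\xi_n+(\tau_n-1)v_n$ satisfy
\begin{equation}\label{shadow}
y_1=\xi_0,\qquad y_{n+1}=y_n+\tau_{n+1}f_n,\qquad y_n-\zeta_n=\theta_n(\tau_{n+1}-1)v_n .
\end{equation}
In particular, $\|y_n-\zeta_n\|\le\|v_n\|/\eta$.

We claim that $\|\zeta_n\|\ge4\eta^{-4}$ for all $n$. This holds for $n=1$. Assume it for $n\le N$. For these $n$, the second identity in \eqref{D} and $\lambda_n\ge\lambda_n^2$ give $2\langle M\zeta_n,f_n\rangle\ge4\eta^{-4}\|f_n\|^2$. Hence, by \eqref{shadow},
\begin{align*}
\langle My_{n+1},y_{n+1}\rangle-\langle My_n,y_n\rangle&\ge2\tau_{n+1}\langle My_n,f_n\rangle\\
&\ge4\eta^{-3}\|f_n\|^2-4\eta^{-2}\|v_n\|\,\|f_n\| .
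\end{align*}
Summing over $n\le N$ and using \eqref{conv}, we obtain
$$
2\|y_{N+1}\|^2\ge\langle My_{N+1},y_{N+1}\rangle\ge\langle M\xi_0,\xi_0\rangle\ge\|\xi_0\|^2 .
$$
Thus $\|\zeta_{N+1}\|\ge\|\xi_0\|/\sqrt2-2\eta^{-2}\ge4\eta^{-4}$, which proves the claim. Consequently $\|\zeta_n\|\ge1$, so the first coordinate of $G(u_n)$ vanishes for every $n$.
\end{proof}

The case $a=b=0$ is the Mann iteration, and the case $a=0$, $b<1$ is the customary range of inertial parameters. The case $a<1$, $b=0$ shows that no choice of parameters can give Theorem \ref{th2} for a value $\Theta<1$.

We turn to the viscosity algorithm \eqref{visc}, with $g\equiv0$ and $x_0=x_1=0$. In the present setting the gradient term in \cite{Berinde} vanishes, and we disregard the stopping test based on it. The iteration then takes the form
\begin{equation}\label{visc2}
x_{n+1}=(1-\alpha_n)\big(u_n+\lambda_n(Tu_n-u_n)\big),\qquad\|u_n-x_n\|\le L\alpha_n,
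\end{equation}
with $\alpha_n,\lambda_n\in[0,1]$. The constant $L>0$ depends only on the prescribed parameter sequences.

\begin{ex}\label{ex2}
For every $L>0$ there is a Lipschitz quasi-nonexpansive self mapping $T$ of $H_1=\mathbb R\times L^2[0,1]$, with a unique fixed point $p$, such that every sequence \eqref{visc2} with $x_1=0$ stays at a positive distance from $p$.
\end{ex}
\begin{proof}
Let $R=40L$ and $p=(3R,\pi)$, where $\pi(s)=R(1-s)$. For $x=(t,\xi)$ put
$$
\varphi(x)=\sqrt{R^2+\langle M\xi,\xi\rangle},\qquad W(x)=\varphi(x)-t .
$$
The function $W$ is convex, $W(0)=R$ and $W(p)<0$. Its gradient $\nabla W=(-1,M\xi/\varphi)$ is Lipschitz, with $1\le\|\nabla W\|\le2$. Define $Tp=p$ and, for $x\ne p$,
$$
Tx=x+\frac{d}{2}\big(\nu+(1+\psi)e\big),
$$
where
\begin{gather*}
\nu=\frac{\nabla W(x)}{\|\nabla W(x)\|},\qquad e=\frac{p-x}{\|p-x\|},\\
d=\min\{1,\|p-x\|\},\qquad\psi=P_{[0,1]}(-W(x)).
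\end{gather*}
The functions $\nu$, $d$, $de$ and $\psi$ are bounded and Lipschitz, so $T$ is Lipschitz. The point $Tx$ is the midpoint of $x+d\psi e$ and $x+d(\nu+e)$. The first of these lies on the segment $[x,p]$, and
$$
\|x+d(\nu+e)-p\|^2=\|x-p\|^2-d(\|x-p\|-d)\|\nu+e\|^2 .
$$
Hence $\|Tx-p\|\le\|x-p\|$.

Suppose that $Tx=x\ne p$. Then $\psi=0$ and $\nu=-e$. So $t\le\varphi$ and $p-x=\mu(1,-M\xi/\varphi)$ for some $\mu>0$, that is,
$$
3R=t+\mu,\qquad R(1-s)=(1-\mu s/\varphi)\,\xi(s).
$$
If $\mu>\varphi$, then $\xi\notin L^2[0,1]$. So $\mu\le\varphi$, which gives $|\xi|\le R$ and $\varphi\le\sqrt2R$. Then $3R\le2\varphi<3R$, a contradiction. Thus $Fix\,(T)=\{p\}$.

Now let $y_n=u_n+\lambda_n(Tu_n-u_n)$. Since $\|y_n-p\|\le\|x_n-p\|+L\alpha_n$, induction gives $\|x_n-p\|\le\|p\|+L$. Therefore $\|y_n\|\le2\|p\|+2L\le7R$ and $\varphi(y_n)\le10R$.

We claim that $W(x_n)\ge R/20$ for all $n$. This holds for $n=1$. If it holds for $n$, then $W(u_n)\ge R/20-2L\alpha_n\ge0$. Thus $\psi=0$ at $u_n$, so $\langle\nabla W(u_n),Tu_n-u_n\rangle\ge0$, and $W(y_n)\ge W(u_n)$ by convexity. Using convexity once more,
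\begin{align*}
W(x_{n+1})&\ge W(y_n)-\alpha_n\langle\nabla W(y_n),y_n\rangle=(1-\alpha_n)W(y_n)+\frac{\alpha_nR^2}{\varphi(y_n)}\\
&\ge(1-\alpha_n)\frac R{20}-2L\alpha_n+\alpha_n\frac R{10}=\frac R{20}.
\end{align*}
As $W$ is $2$-Lipschitz and $W(p)<0$, we conclude that $\|x_n-p\|\ge R/40$ for all $n$.
\end{proof}

So demiclosedness cannot be replaced by Lipschitz continuity in \cite[Theorem 1]{Berinde}. Theorem \ref{th2} applies to the mappings of both examples.

\section{Conclusions}

1. For continuous operators, one inertial term reaches, up to an arbitrarily small error, everything that unlimited memory reaches (Theorem \ref{th1}).

2. With self-adaptive parameters, the inertial Mann iteration converges strongly to a solution of \eqref{problem} for every continuous demicontractive or hemicontractive mapping, using a fixed number of stored vectors (Theorem \ref{th2}). Our proof needs continuity, so it does not cover the discontinuous mappings allowed in \cite{Berinde} and \cite{BCW}.

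3. Concerning the problem of \cite{Berinde} on the parameters, the range $\theta_n\in[-\Theta,0]$ suffices in this class when $\Theta>1$ and does not when $\Theta<1$. No range $[0,\Theta]$ with $\Theta<1$ suffices (Example \ref{ex1}). Whatever its effect on speed, the inertial term thus enlarges the class of problems that the Mann iteration can solve.

4. We have not settled the borderline range $[-1,0]$, or the ranges $[0,\Theta]$ with $\Theta\ge1$. It also remains open whether the search in Algorithm 1 can be replaced by a rule that is practical in finite precision.

\end{document}
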